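# Wilks expansion and critical dimension for non-differentiable concave likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quadratically penalized quasi MLE for $n$ i.i.d. observations when the log-likelihood is concave in the parameter but need not be differentiable. The other assumptions are local and concern only expectations: the score is sub-exponential at each fixed point, the expected log-likelihood has four bounded derivatives, and the trace of the normalized score covariance has two. For effective dimension $p_G\le n/\mathrm{polylog}\,n$, we prove the Wilks expansion with remainder $(p_G^3/n)^{1/4}+p_G^2/n$. This bound holds, and both of its terms are sharp, up to logarithmic factors. For growing $p_G$ and a non-degenerate score covariance, the Wilks theorem follows up to $p_G=n^{2/3}/\mathrm{polylog}\,n$, the exponent known for exponential families. Without the condition on the score covariance, the Wilks theorem can fail as soon as $p_G\gg n^{1/2}$.

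## 1 Introduction

Likelihood-based confidence sets rest on the *Wilks phenomenon*: twice the maximized log-likelihood ratio behaves like the squared norm of the normalized score. Spokoiny (2017) proved a finite sample version for quadratic penalties and misspecified models, with an *effective dimension* $p_G$ in place of the number of parameters. In the i.i.d. case his remainder is of order $(p_G^3/n)^{1/2}$. We address two questions which that work leaves open.

The first is the *critical dimension*. The statistic typically fluctuates on the scale $\sqrt{p_G}$, so the above remainder identifies its law only for $p_G\ll n^{1/2}$. For special smooth models one can go up to $n^{2/3}$. Portnoy (1988) showed this for exponential families. Chardon, Pathak and Zhivotovskiy (2026) and Naumov et al. (2026) showed it for logistic regression with Gaussian design, where the exponent cannot be improved. Refined expansions for smooth models with a linear stochastic part are given in Spokoiny (2024).

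The second is *smoothness*. Quantile and median regression are among the motivating examples of Spokoiny (2017), but his expansions use the Hessian of the random log-likelihood. In fixed dimension, concavity can replace differentiability; see Niemiro (1992) and Hjort and Pollard (1993). In growing dimension, the available bounds rely on uniform control of the score process; see He and Shao (2000), Spokoiny (2012), and the overview in He et al. (2023). For quantile regression with $p$ covariates, this approach gives a Fisher remainder of about $(p^3/n)^{1/4}$. Multiplying by the radius $\sqrt p$ gives the Wilks remainder $(p^5/n)^{1/4}$, which is $o(\sqrt p)$ only for $p\ll n^{1/3}$.

We show that the exponent $2/3$ holds for general concave i.i.d. models, with no differentiability, regression structure or entropy condition. To our knowledge this is new even for non-penalized median regression.

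We now describe the set-up. Let $Y_1,\dots,Y_n$ be i.i.d. Let $\ell(y,\theta)$ be measurable, integrable, finite and concave in $\theta\in\mathbb R^N$, and let $\nabla\ell$ be a measurable choice of supergradient. The function $\ell$ need not be a log-density. For a symmetric matrix $G$ put
$$
L(\theta)=\sum_{i=1}^n\ell(Y_i,\theta),\qquad L_G(\theta)=L(\theta)-\|G\theta\|^2/2 .
$$
Let $\tilde\theta_G$ be a measurable maximizer of $L_G$, and let $\theta_G^*$ maximize $\mathbb EL_G$. Define
$$
D^2=-\nabla^2\mathbb EL(\theta_G^*),\qquad D_G^2=D^2+G^2,
$$
$$
\xi_G=D_G^{-1}\nabla L_G(\theta_G^*),\qquad T_G=2\{\sup L_G-L_G(\theta_G^*)\}.
$$
Under the conditions of Section 2.2, and up to logarithms, the main result is
$$
T_G-\|\xi_G\|^2=O_P\big((p_G^3/n)^{1/4}+p_G^2/n\big).
$$

The difficulty is that the kinks of $\ell$ contribute several terms of size $(p_G^3/n)^{1/2}$ to $T_G$. Bounding these terms separately cannot pass $n^{1/2}$. We compute their sum: up to $p_G^2/n$, *the mean of $T_G$ equals the mean of the effective dimension evaluated at the estimator*. What matters is therefore the smoothness of the score covariance, and the likelihood itself may be rough.

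Several tools in the proof are borrowed:

- leave-one-out stability (Devroye and Wagner, 1979; Bousquet and Elisseeff, 2002) and its propagation along non-expansive iterations (Hardt, Recht and Singer, 2016);
- randomized smoothing (Duchi, Bartlett and Wainwright, 2012);
- the Efron–Stein inequality for the excess (Boucheron and Massart, 2011);
- decoupling for sparse sums (Adamczak et al., 2010).

El Karoui (2013) used leave-one-out analysis for smooth robust regression. The new steps here are the formula for the mean and a curvature bound for sums of arbitrary convex functions at the scale $p_G/\sqrt n$.

Section 2 states and proves the main results. Section 3 gives examples and lower bounds. The appendices contain the general facts about random convex functions.

## 2 Fisher and Wilks Theorems under concavity

### 2.1 Effective dimension

Put
$$
p_G=\operatorname{tr}(D_G^{-1}D^2D_G^{-1}),\qquad B=\operatorname{Var}(\xi_G).
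$$
This is the effective dimension of Spokoiny (2017), with the score measured in the metric of $D$. We also need the *local effective dimension*
$$
\mathsf d(\theta)=\operatorname{tr}\big(D_G^{-1}\operatorname{Var}\{\nabla L(\theta)\}D_G^{-1}\big).
$$
Thus $\mathsf d(\theta_G^*)=\operatorname{tr}B$. If $G=0$, then $p_G=N$. The dimension $N$ enters our bounds only through $p_G$.

### 2.2 Conditions

Assume $D^2\succ0$. Fix constants $\nu,\omega,\varrho>0$ and put $\Theta_0=\{\theta:\|D(\theta-\theta_G^*)\|\le\varrho\sqrt n\}$.

**(E)** For every $\theta\in\Theta_0$ and $\gamma\ne0$,
$$
\mathbb E\exp\Big\{\frac{\sqrt n\,|\gamma^\top(\nabla\ell(Y_1,\theta)-\mathbb E\nabla\ell(Y_1,\theta))|}{\nu\|D\gamma\|}\Big\}\le2 .
$$

**(L)** The function $\mathbb EL$ is $C^4$ on $\Theta_0$, and there
$$
|\nabla^k\mathbb EL(\theta)[\gamma,\dots,\gamma]|\le\omega n^{1-k/2}\|D\gamma\|^k,\qquad k=3,4 .
$$

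**(V)** The function $\mathsf d$ is $C^2$ on $\Theta_0$, and there
$$
|\nabla^k\mathsf d(\theta)[\gamma,\dots,\gamma]|\le\omega p_Gn^{-k/2}\|D\gamma\|^k,\qquad k=1,2 .
$$

Under correct specification, (V) can be replaced by smoothness of the Fisher information.

**(V′)** $G=0$, $\ell(\cdot,\theta)$ is the log-density of $P_\theta$, $Y_1\sim P_{\theta_G^*}$, and (V) holds with $\mathsf d$ replaced by $\mathsf i(\theta)=nE_\theta\|D^{-1}\nabla\ell(Y_1,\theta)\|^2$.

For a location family, $\mathsf i$ is constant. Condition (E) is the usual exponential moment condition on the score, imposed at each point separately. The supergradient may be discontinuous.

Below, $C$ denotes constants depending only on $\nu,\omega,\varrho$, and $c$ denotes absolute exponents. We write $a\lesssim b$ for $a\le C(\log n)^cb$, and $\tilde O(b)$ for a term whose norm is $\lesssim b$. Throughout, $n\ge3$ and
$$
1\le p_G\le n/(C\log^cn)\tag{2.1}
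$$
with $C$ and $c$ sufficiently large. An event has *dominating probability* if it fails with probability at most $Cn^{-200}$.

### 2.3 Concentration and curvature

**Theorem 2.1.** Assume (E), (L) and (2.1). Let $r=C_1\sqrt{p_G}\log n$ with $C_1$ large enough. There is an event $\Omega$ of dominating probability on which $L_G$ attains its maximum, every maximizer satisfies $\|D_G(\tilde\theta_G-\theta_G^*)\|\le r/4$, and
$$
L_G(\tilde\theta_G)-L_G(\theta)\ge c_0\|D_G(\theta-\tilde\theta_G)\|^2-C(\log n)^4p_G^2/n
$$
for all $\theta$ with $\|D_G(\theta-\theta_G^*)\|\le r$. Here $c_0>0$ is an absolute constant.

### 2.4 The expansions and their consequences

**Theorem 2.2.** Assume (E), (L) and (2.1). There is a deterministic number $b_G$ such that
$$
\mathbb E\big[\|D_G(\tilde\theta_G-\theta_G^*)-\xi_G\|^2;\Omega\big]\lesssim(p_G^3/n)^{1/2},\tag{2.2}
$$
$$
\mathbb E\big[(T_G-\|\xi_G\|^2-b_G)^2;\Omega\big]\lesssim(p_G^3/n)^{1/2},\tag{2.3}
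$$
$$
b_G=\mathbb E\big[\mathsf d(\tilde\theta_G)-\mathsf d(\theta_G^*);\Omega\big]+\tilde O(p_G^2/n).\tag{2.4}
$$
Moreover, $|b_G|\lesssim(p_G^3/n)^{1/2}$.

**Theorem 2.3.** If in addition (V) or (V′) holds, then $|b_G|\lesssim p_G^2/n$. Consequently,
$$
\mathbb E^{1/2}\big[(T_G-\|\xi_G\|^2)^2;\Omega\big]\lesssim(p_G^3/n)^{1/4}+p_G^2/n .\tag{2.5}
$$
Under (V′) one also has $B=I$.

In a non-smooth model there is no empirical Hessian from which to estimate $B$. The multiplier bootstrap avoids this problem. Let $e_i$ be independent symmetric signs, independent of the data, and put
$$
L_G^\flat(\theta)=L_G(\theta)+\sum_ie_i\ell(Y_i,\theta),\qquad T_G^\flat=2\{\sup L_G^\flat-L_G^\flat(\tilde\theta_G)\}.
$$
For a fixed $\alpha\in(0,1)$, let $\mathfrak z_\alpha^\flat$ be the conditional $(1-\alpha)$-quantile of $T_G^\flat$ given the data.

**Corollary 2.4.** Consider a sequence of models satisfying (E) and (L) with fixed constants. Suppose that $p_G\to\infty$ and $\liminf\operatorname{tr}(B^2)/p_G>0$. Let $c$ be a sufficiently large absolute constant.

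1. If $p_G\log^cn=o(n)$, then $(T_G-b_G-\operatorname{tr}B)/\sqrt{2\operatorname{tr}B^2}$ converges in law to $\mathcal N(0,1)$.
2. If (V) or (V′) holds and $p_G^{3/2}\log^cn=o(n)$, the same is true with $b_G$ omitted. If also $G=0$ and $B=I$, then $\sup_t|\mathbb P(T_G\le t)-\mathbb P(\chi_N^2\le t)|\to0$.
3. If (V) holds, $p_G^{3/2}\log^cn=o(n)$ and $\|D^{-1}G^2\theta_G^*\|\le\nu\sqrt n$, then the set $\{\theta:2L_G(\tilde\theta_G)-2L_G(\theta)\le\mathfrak z_\alpha^\flat\}$ covers $\theta_G^*$ with probability tending to $1-\alpha$.

**Remark 2.1.** Spokoiny and Zhilova (2015) justified the multiplier bootstrap for the likelihood ratio when $N^3/n$ is small. In fixed dimension, (2.2) has the Bahadur–Kiefer order $n^{-1/4}$. Unlike the bounds of Spokoiny (2017), ours require concavity and i.i.d. data, and they control the remainders in mean square rather than with exponential tails. The logarithmic factors have not been optimized.

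### 2.5 Proofs of the main results

**Normalization.** Write $p=p_G$, $\xi=\xi_G$, $\lambda=\log n$ and
$$
s=p/\sqrt n .
$$
Then $n^{-1/2}\le s\le\sqrt p$, $p^2/n=s^2$ and $(p^3/n)^{1/2}=s\sqrt p$.

Put $u=D_G(\theta-\theta_G^*)$, $K=D_G^{-1}D^2D_G^{-1}$ and $|u|_K^2=u^\top Ku$. Thus $0\prec K\preceq I$ and $\operatorname{tr}K=p$. We regard $\mathsf d$ and $\mathsf i$ as functions of $u$. Define the convex functions
$$
f_i(u)=\ell(Y_i,\theta_G^*)-\ell(Y_i,\theta)+(\theta-\theta_G^*)^\top\mathbb E\nabla\ell(Y_1,\theta_G^*).
$$
Let $g_i$ be the corresponding subgradients, and put
$$
\bar f=\mathbb Ef_i,\qquad R_i(u,v)=f_i(u+v)-f_i(u)-g_i(u)\cdot v\ge0 .
$$
We have $\mathbb Eg_i=\nabla\bar f$ on the local set, $\nabla\bar f(0)=0$ and $n\nabla^2\bar f(0)=K$. Since $\nabla\mathbb EL_G(\theta_G^*)=0$,
$$
F(u):=L_G(\theta_G^*)-L_G(\theta)=\sum_if_i(u)+Q(u),\qquad Q(u)=\tfrac12u^\top(I-K)u,
$$
and $\xi=-\sum_ig_i(0)$.

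Let $\mathcal X$ be spanned by the eigenvectors of $K$ with eigenvalue above $1/2$, and let $\mathcal Y=\mathcal X^\perp$. Then $\dim\mathcal X\le2p$. Put
$$
\mathcal B=\{x+y:\ x\in\mathcal X,\ y\in\mathcal Y,\ \|x\|\le r,\ \|y\|\le r\}.
$$
With large constants $C_2,C_3,C_4$, set
$$
\sigma_0=C_2\lambda\sqrt{p/n},\qquad k_0=\lceil C_3\lambda\rceil,\qquad\sigma=k_0\sigma_0,\qquad h=C_4\sqrt\lambda\,\sigma .
$$
Then $\sigma_0,\sigma,h\lesssim\sqrt{p/n}$. By (2.1), $h$, $r/\sqrt n$ and $\lambda^2s/\sqrt p$ are smaller than any prescribed constant.

Let $\mu$ be the standard Gaussian law conditioned on $|w|_K\le2\sqrt p$. Define
$$
f_i^h(u)=\int f_i(u+hw)\,d\mu(w),\qquad \bar f^h=\mathbb Ef_i^h,\qquad F^h=\sum_if_i^h+Q .
$$
The function $f_i^h\ge f_i$ is convex and differentiable, with gradient $g_i^h(u)=\int g_i(u+hw)\,d\mu(w)$.

By (E) and (L), each of the families $f_i$ and $f_i^h$ satisfies
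$$
\|a\cdot g(u)\|_{\psi_1}\le C|a|_K/\sqrt n,\qquad K/2\preceq n\nabla^2\mathbb Ef(u)\preceq2K\qquad(|u|_K\le20r).\tag{2.6}
$$
Here $\|\cdot\|_{\psi_1}$ is the sub-exponential norm, and $C$ does not depend on $C_1,\dots,C_4$. So Lemma A.1 and Theorem B.1 apply to both families.

By Lemma A.1(d), the expressions whose expectations we estimate have $L^2$ norm at most $Cn^{20}$. Restricting one of them to an event of dominating probability therefore changes its mean by $O(n^{-80})$. This is negligible compared with $s^2/n^2$, and we make such restrictions freely.

Let a circle denote centering, and let $\tilde g$ be $g_1$ or $g_1^h$. For $u,u'\in\mathcal B$, Lemma A.1(a) gives
$$
\mathbb E\|\tilde g^\circ(u)-g_1^\circ(u')\|\lesssim\sqrt p\,(\|u-u'\|+s)/n .\tag{2.7}
$$
Both vectors have norm $\lesssim\sqrt{p/n}$ with dominating probability. Hence
$$
n\mathbb E\|\tilde g^\circ(u)-g_1^\circ(u')\|^2+\big|n\mathbb E\|\tilde g^\circ(u)\|^2-\mathsf d(u')\big|\lesssim s(\|u-u'\|+s).\tag{2.8}
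$$
In particular, $|\mathsf d(u)-\mathsf d(u')|\lesssim s(\|u-u'\|+s)$.

**Proof of Theorem 2.1.** By Theorem B.1, with dominating probability every minimizer $\hat u$ of $F$ over $\mathcal B$ satisfies
$$
F(u)-F(\hat u)\ge c_0\|u-\hat u\|^2-t_0^2\quad(u\in\mathcal B),\qquad t_0=C\lambda^2s\le\sqrt p .\tag{2.9}
$$
Bernstein's inequality gives $\|a\cdot\xi\|_{\psi_1}\le C|a|_K$. As in Lemma A.1(b), it follows that $\|\xi\|\le C\lambda\sqrt p$ with dominating probability.

Take $u=0$ in (2.9) and use $F(0)-F(\hat u)\le\|\xi\|\|\hat u\|$. For large $C_1$ this gives $\|\hat u\|\le r/4$. By convexity, the minimizers over $\mathcal B$ are then exactly the global minimizers. ∎

The same argument applies to $F^h$, because $\|\mathbb E\nabla F^h(0)\|\le4h\sqrt p$. From now on, $\hat u$ is a measurable minimizer of $F$ over $\mathcal B$ which equals $D_G(\tilde\theta_G-\theta_G^*)$ on $\Omega$. A subscript $-i$ or $-ij$ means that these observations are deleted, with $Q$, $\mathcal B$ and all scales unchanged.

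**Proof of Theorem 2.2.**

*Step 1: a stable approximate minimizer.* The proximal map
$$
\Pi(z)=\operatorname*{argmin}_{u\in\mathcal B}\{F^h(u)+\|u-z\|^2/2\}
$$
is 1-Lipschitz. Set $u_0=0$, $u_{k+1}=\Pi(u_k)$ and $U=u_{k_0}$.

The optimality conditions show that $u_{k+1,-i}=\Pi\big(u_{k,-i}+g_i^h(u_{k+1,-i})\big)$. Therefore
$$
\|u_{k+1}-u_{k+1,-i}\|\le\|u_k-u_{k,-i}\|+\|g_i^h(u_{k+1,-i})\| .
$$
The point $u_{k+1,-i}$ is independent of $Y_i$, so Lemma A.1(b) bounds the last term by $\sigma_0$. The same holds for the sample with one observation deleted. Thus, with dominating probability,
$$
\|U-U_{-i}\|\le\sigma,\qquad\|U_{-i}-U_{-ij}\|\le\sigma\qquad\text{for all }i\ne j.\tag{2.10}
$$

Let $\hat u^h$ minimize $F^h$ over $\mathcal B$, and put $E_k=F^h(u_k)-F^h(\hat u^h)$. Compare $u_{k+1}$ with the competitor $u_k+c_0(\hat u^h-u_k)$ and use (2.9) for $F^h$. This gives
$$
E_{k+1}\le(1-c_0/2)E_k+c_0t_0^2/2 .
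$$
Since $E_0\le r^2\le n$, a large $C_3$ ensures $E_k\le2t_0^2$ for $k\ge k_0-1$. The last two iterates then lie within $Ct_0$ of $\hat u^h$, hence in the interior of $\mathcal B$. With dominating probability,
$$
\|\nabla F^h(U)\|=\|u_{k_0-1}-U\|\le Ct_0\lesssim s .\tag{2.11}
$$

*Step 2: the leave-one-out score.* Put $\zeta_i=f_i^h-\bar f^h$ and
$$
\eta_i=\nabla\zeta_i(U_{-i}),\qquad\eta=\sum_i\eta_i,\qquad W=U+\eta .
$$
Each $\eta_i$ is centered given the observations other than $Y_i$. We claim that
$$
\mathbb E\|W\|^2\lesssim s^2,\qquad\mathbb E\|\eta\|^2=\mathbb E\,\mathsf d(U)+\tilde O(s^2),\qquad\mathbb E\|\eta+\xi\|^2\lesssim s\sqrt p .\tag{2.12}
$$

Define
$$
\Delta_i=U-U_{-i},\qquad\delta_i=g_i^h(U)-g_i^h(U_{-i}),\qquad d_{ji}=\nabla\zeta_j(U_{-j})-\nabla\zeta_j(U_{-ij}).
$$
Let $H_i,\bar H_i$ be the envelopes of Lemma A.2 for $f_i$. Under (2.10) we have $\|\delta_i\|\le\bar H_i(U_{-i})$, so
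$$
\mathbb E\|\delta_i\|\lesssim s\sqrt p/n .\tag{2.13}
$$

Now condition on all observations except $Y_2$. This fixes $U_{-2}$, $U_{-12}$ and the seminorm $H_1(U_{-12};\cdot)$. If $\|U_{-2}-U_{-12}\|\le\sigma$, Lemma A.1(a) gives
$$
\mathbb E_{Y_2}|a\cdot d_{21}|\le C\sigma|a|_K/n,\qquad\mathbb E_{Y_2}\|d_{21}\|\lesssim s/n .
$$
By Lemma A.2(iii), in that case
$$
\mathbb E_{Y_2}H_1(U_{-12};d_{21})\le C(\sigma/n)\bar H_1(U_{-12}).
$$
Under (2.10), both $|\delta_1\cdot d_{21}|$ and $|d_{12}\cdot d_{21}|$ are at most $H_1(U_{-12};d_{21})+2\sigma\|d_{21}\|/n$. Consequently,
$$
\mathbb E|\delta_1\cdot d_{21}|+\mathbb E|d_{12}\cdot d_{21}|\lesssim s^2/n^2,\qquad\mathbb E\|d_{21}\|\lesssim s/n .\tag{2.14}
$$

Integration over $Y_2$ shows that $\mathbb E[\nabla\zeta_1(U_{-12})\cdot\eta_2]=0$. Integration over $Y_1$ shows that $\mathbb E[d_{12}\cdot\nabla\zeta_2(U_{-12})]=0$. Therefore
$$
\mathbb E[\eta_1\cdot\eta_2]=\mathbb E[d_{12}\cdot d_{21}]=\tilde O(s^2/n^2).
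$$
The same identity holds with $\eta_i-g_i(0)$ in place of $\eta_i$. Applying (2.8) and (2.10) to the diagonal terms proves the last two claims in (2.12).

For the first claim, write
$$
\nabla F^h(U)=\eta+\sum_i\delta_i+\sum_i\nabla\bar f^h(U_{-i})+\nabla Q(U).
$$
By (L) and the symmetry of $\mu$, we have $n\nabla\bar f^h(u)+\nabla Q(u)=u+\tilde O(s)$ on $\mathcal B$. With (2.10) and (2.11), this gives $\|W+\sum_i\delta_i\|\lesssim s$ with dominating probability. By exchangeability,
$$
\mathbb E\|W\|^2\lesssim s\,\mathbb E\|W\|+n\mathbb E|\delta_1\cdot W|+s^2 .
$$
Decompose
$$
W=W_{-1}+\Delta_1+\eta_1+\sum_{j\ne1}d_{j1},\qquad W_{-1}=U_{-1}+\sum_{j\ne1}\nabla\zeta_j(U_{-1j}).
$$
By (2.14), $\mathbb E\|W-W_{-1}\|\lesssim s$. Since $W_{-1}$ is independent of $Y_1$, Lemma A.2(i) and (ii) yield
$$
n\mathbb E|\delta_1\cdot W_{-1}|\lesssim s\,\mathbb E\|W\|+s^2 .
$$
The vectors $\Delta_1$ and $\eta_1$ have norm $\lesssim\sqrt{p/n}$ with dominating probability, so they contribute $\tilde O(s^2)$ by (2.13). The vectors $d_{j1}$ contribute $\tilde O(s^2)$ by (2.14). Thus $\mathbb E\|W\|^2\lesssim s\,\mathbb E\|W\|+s^2$, which proves (2.12).

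Since $U-\xi=W-(\eta+\xi)$ and $\mathbb E\eta=0$, we also obtain
$$
\mathbb E\|U-\xi\|^2\lesssim s\sqrt p,\qquad\|\mathbb EU\|\lesssim s .\tag{2.15}
$$

*Step 3: the mean of the smoothed criterion.* Let $\mathcal T(u)=\frac n6\nabla^3\bar f(0)[u,u,u]$. By (L) and (2.6),
$$
n\bar f^h(u)+Q(u)=\|u\|^2/2+\mathcal T(u)+\tilde O(s^2)\qquad(u\in\mathcal B).
$$
Under (2.10), convexity gives
$$
|\zeta_i(U)-\zeta_i(U_{-i})-\eta_i\cdot\Delta_i|\le\sigma\|\delta_i\|+\sigma^2/n .
$$
Both $\zeta_i(U_{-i})$ and $\eta_i\cdot U_{-i}$ have mean zero. Summing over $i$ and using (2.13), we get $\mathbb E\sum_i\zeta_i(U)=\mathbb E[\eta\cdot U]+\tilde O(s^2)$.

Now $\|U\|^2+2\eta\cdot U=\|W\|^2-\|\eta\|^2$. Hence (2.12) gives
$$
2\mathbb EF^h(U)=-\mathbb E\,\mathsf d(U)+2\mathbb E\mathcal T(U)+\tilde O(s^2).\tag{2.16}
$$

We show that $\mathbb E\mathcal T(U)=\tilde O(s^2)$. On the ball of radius $2r$ we have $\|\nabla\mathcal T\|\lesssim s$ and $\|\nabla^2\mathcal T\|_{\rm op}\lesssim\sqrt{p/n}$. Taylor's formula at $\xi$, together with (2.12) and (2.15), yields
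$$
\mathbb E\mathcal T(U)=\mathbb E\mathcal T(\xi)-\mathbb E[\nabla\mathcal T(\xi)\cdot(\eta+\xi)]+\tilde O(s^2).
$$
The $g_i(0)$ are independent and centered, so
$$
\mathbb E\mathcal T(\xi)=-n\mathbb E\mathcal T(g_1(0))=O(p^{3/2}/n)=O(s^2).
$$
By conditional centering and (2.7),
$$
\mathbb E[\nabla\mathcal T(\xi)\cdot(\eta+\xi)]=\sum_i\mathbb E\big[(\nabla\mathcal T(\xi)-\nabla\mathcal T(\xi_{-i}))\cdot(\eta_i-g_i(0))\big]=\tilde O\Big(n\cdot\frac pn\cdot\frac pn\Big).
$$
This is $\tilde O(s^2)$, as required.

*Step 4: removing the smoothing.* Average the subgradient inequality for $f_i$ at $U+hw$ over $w$, sum over $i$, and add the gradient inequality for $Q$ at $U$. This gives
$$
F(U)\le F^h(U)\le F(\hat u)+\|\nabla F^h(U)\|\,\|U-\hat u\|+\sum_i\Lambda_i,
$$
where $\Lambda_i=\int hw\cdot g_i(U+hw)\,d\mu(w)\ge0$. Since $\mu$ is centered, convexity of $R_i(U_{-i},\cdot)$ and (2.10) imply
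$$
\Lambda_i\le\int R_i(U_{-i},\Delta_i+2hw)\,d\mu\le\sup_{\|v\|\le2\sigma}R_i(U_{-i},v)+\int R_i(U_{-i},4hw)\,d\mu .
$$
By (2.6) and Lemma A.1(c), the right side has mean $\lesssim s^2/n$. Combining this with (2.9) and (2.11), we obtain
$$
\mathbb E\|U-\hat u\|^2+\mathbb E|F^h(U)-F(\hat u)|\lesssim s^2 .
$$
Together with (2.8), (2.15) and Step 3, this yields
$$
\mathbb E\|\hat u-\xi\|^2\lesssim s\sqrt p,\qquad\|\mathbb E\hat u\|\lesssim s,\qquad-2\mathbb EF(\hat u)=\mathbb E\,\mathsf d(\hat u)+\tilde O(s^2).\tag{2.17}
$$

Put $\Psi=F(\hat u)+\|\xi\|^2/2$ and $b_G=-2\mathbb E\Psi$. On $\Omega$ we have $T_G-\|\xi\|^2=-2\Psi$. Since $\mathbb E\|\xi\|^2=\mathsf d(0)$, (2.17) proves (2.2) and (2.4). The bound on $|b_G|$ follows from (2.8).

*Step 5: fluctuations.* Define
$$
\gamma_i=f_i(\hat u_{-i})-f_i(\hat u),\qquad A_i=R_i(0,\hat u_{-i})+g_i(0)\cdot(\hat u_{-i}-\xi_{-i}).
$$
Then $0\le F(\hat u_{-i})-F(\hat u)\le\gamma_i$, and
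$$
\Psi-\Psi_{-i}=A_i+\|g_i(0)\|^2/2-\{F(\hat u_{-i})-F(\hat u)\}.\tag{2.18}
$$

Since $\gamma_i\le\|g_i(\hat u_{-i})\|\,\|\hat u_{-i}-\hat u\|$, (2.9) gives $\|\hat u_{-i}-\hat u\|\lesssim s$ with dominating probability. Hence $\mathbb E\|\hat u_{-i}-\xi_{-i}\|^2\lesssim s\sqrt p$. The variable $R_i(0,\hat u_{-i})$ has mean $\lesssim p/n$ and is $\lesssim\sqrt{p/n}$ with dominating probability. By (2.6) and independence,
$$
\sum_i\mathbb EA_i^2\lesssim s\sqrt p,\qquad\sum_i\mathbb E\|g_i(0)\|^4\le Cs^2 .
$$

It remains to bound $\sum_i\gamma_i^2$. The inequality $f_i(\hat u)\ge g_i(0)\cdot\hat u$ has two consequences. First,
$$
\sum_i\mathbb E\gamma_i\le\sum_i\mathbb E\bar f(\hat u_{-i})+\mathbb E[\xi\cdot\hat u]\lesssim p .
$$
Second, with dominating probability $\gamma_i\le C\lambda r/\sqrt n+|g_i(0)\cdot\hat u|$ for all $i$. By Lemma A.3, the $k$-th largest $\gamma_i$ is then at most $a+a'/\sqrt k$, with $a\lesssim\sqrt{p/n}$ and $a'\lesssim s$. Separating the indices with $\gamma_i\le2a$, we get
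$$
\sum_i\gamma_i^2\le2a\sum_i\gamma_i+4a'^2\sum_{k\le n}k^{-1}.
$$
Thus $\sum_i\mathbb E\gamma_i^2\lesssim s\sqrt p$. The Efron–Stein inequality $\operatorname{Var}\Psi\le\sum_i\mathbb E(\Psi-\Psi_{-i})^2$ and (2.18) prove (2.3). ∎

Since $f_i(\hat u)-g_i(0)\cdot\xi=A_i+\|g_i(0)\|^2-\gamma_i$, Step 5 also shows that
$$
\sum_i\mathbb E\{f_i(\hat u)-g_i(0)\cdot\xi\}^2\lesssim s\sqrt p .\tag{2.19}
$$

**Proof of Theorem 2.3.** By (2.17), it suffices to find a vector $\beta$ with $\|\beta\|\le Cs$ such that
$$
\mathsf d(u)=\mathsf d(0)+\beta\cdot u+\tilde O(s^2)\qquad(u\in\mathcal B).
$$
Under (V) this is Taylor's formula.

Under (V′) such an expansion holds for $\mathsf i$, and $dP_\theta/dP_{\theta_G^*}=e^{-f_1(u)}$. Hence
$$
\mathsf d(u)-\mathsf i(u)=n\mathbb E\big[\|g_1(u)\|^2(1-e^{-f_1(u)})\big]-n\|\nabla\bar f(u)\|^2 .
$$
The last term is $\tilde O(p/n)$. The norm $\|f_1(u)\|_{\psi_1}\le Cr/\sqrt n$ is small, so $e^{-f_1(u)}$ has a bounded fourth moment and we may again restrict to a dominating event. On that event,
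$$
1-e^{-f_1(u)}=g_1(0)\cdot u+R_1(0,u)+\tilde O(p/n).
$$
The last two terms contribute $\tilde O(s^2)$. In the first term, replacing $\|g_1(u)\|^2$ by $\|g_1(0)\|^2$ costs $\tilde O(s^2)$, by Lemma A.1(a) and (b). What remains is the linear form $n\mathbb E[\|g_1(0)\|^2g_1(0)]\cdot u$, whose norm is at most $Cs$.

Finally, as $u\to0$,
$$
\mathbb ER_1(0,u)^2\le\{\mathbb ER_1(0,u)\,\mathbb ER_1(0,u)^3\}^{1/2}=o(\|u\|^2).
$$
Expanding the identity $\mathbb Ee^{-f_1(u)}=1$ to second order therefore gives $B=K=I$. ∎

**Proof of Corollary 2.4.** We use Theorem 2.1 of Naumov et al. (2026). Let $X_i$ be independent centered vectors whose sum has covariance $\Sigma$, with eigenvalues $s_1\ge s_2\ge\dots$ and $s_5>0$. Put $\tau=\sum_{j>4}s_j^2/\operatorname{tr}\Sigma^2$. Then the Kolmogorov distance between $\|\sum X_i\|^2$ and $\|\mathcal N(0,\Sigma)\|^2$ is at most an absolute constant times
$$
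\tau^{-3/4}\sum_i\mathbb E\|X_i\|^4/\operatorname{tr}\Sigma^2 .
$$

Since $\|B\|_{\rm op}\le C$, this bound is $O(p/n)$ for $\xi$. By Lyapunov's theorem for the Gaussian quadratic form, $(\|\xi\|^2-\operatorname{tr}B)/\sqrt{2\operatorname{tr}B^2}$ is asymptotically standard normal. Parts 1 and 2 now follow from (2.3) and (2.5).

For part 3, put
$$
z_i=D_G^{-1}\nabla\ell(Y_i,\theta_G^*),\qquad\bar z=\mathbb Ez_i,\qquad\xi^\flat=\sum_ie_iz_i .
$$
The extra assumption says that $|a\cdot\bar z|\le\nu|a|_K/\sqrt n$.

Consider the concave contrast $(1+e_i)\ell(Y_i,\theta)$ for the i.i.d. pairs $(e_i,Y_i)$. It has the same expectation as $\ell$, it satisfies (E) with a larger constant, and its normalized score is $\xi+\xi^\flat$. Its local effective dimension is $2\mathsf d(u)+n\|\nabla\bar f(u)-\bar z\|^2$, which satisfies (V) by (L). Theorem 2.3 gives
$$
2\{\sup L_G^\flat-L_G^\flat(\theta_G^*)\}=\|\xi+\xi^\flat\|^2+o_P(\sqrt p).
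$$
On $\Omega$,
$$
L_G^\flat(\tilde\theta_G)-L_G^\flat(\theta_G^*)=\frac{T_G}2+\xi^\flat\cdot\xi+\sum_ie_i\big\{\bar z\cdot(\hat u-\xi)-f_i(\hat u)+g_i(0)\cdot\xi\big\}.
$$
The last sum is $o_P(\sqrt p)$ by (2.17) and (2.19). Hence $T_G^\flat=\|\xi^\flat\|^2+o_P(\sqrt p)$.

The conditional covariance $\hat B=\sum_iz_iz_i^\top$ of $\xi^\flat$ has mean $B+n\bar z\bar z^\top$. Moreover $n\|\bar z\|^2\le\nu^2$ and $n\mathbb E\|z_1\|^4\le Cs^2$. So both the trace and the Frobenius norm of $\hat B-B$ are $o_P(\sqrt p)$.

Apply the quoted theorem conditionally on the data. It shows that the conditional law of $(T_G^\flat-\operatorname{tr}B)/\sqrt{2\operatorname{tr}B^2}$ converges in probability to $\mathcal N(0,1)$. Together with part 2, this proves the coverage statement. ∎

## 3 Examples

### 3.1 Quantile regression and other Lipschitz contrasts

Let $Y_i=(x_i,y_i)$ and $\ell=\rho(y)-\rho(y-x^\top\theta)$, where $\rho$ is convex and 1-Lipschitz. This covers the check function, the $\epsilon$-insensitive loss and Huber's loss. The linear model may be misspecified.

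**Proposition 3.1.** Let the conditional density $q(y\mid x)$ satisfy $\int|\partial_y^kq(y\mid x)|\,dy\le A$ for $k\le3$ and all $x$. Let $\|\gamma^\top x\|_{\psi_1}\le A\|D\gamma\|/\sqrt n$ for all $\gamma$. Then (E), (L), (V) and the bound $\|D^{-1}G^2\theta_G^*\|\le\nu\sqrt n$ hold, with constants depending only on $A$.

The design condition holds if $x$ is sub-exponential relative to $\mathbb Exx^\top$ and $D^2$ dominates a fixed positive multiple of $n\mathbb Exx^\top$.

*Proof.* Condition (E) follows from $|\rho'|\le1$. So does the last bound, because $G^2\theta_G^*=n\mathbb E[x\rho'(y-x^\top\theta_G^*)]$.

If $|\varphi|\le1$, the function $t\mapsto\mathbb E[\varphi(y-t)\mid x]$ has three continuous derivatives bounded by $A$. Taking $\varphi=\rho'$ gives (L). Next,
$$
\mathsf d(\theta)=n\mathbb E\big[\|D_G^{-1}x\|^2\rho'(y-x^\top\theta)^2\big]-n\big\|D_G^{-1}\mathbb E[x\rho'(y-x^\top\theta)]\big\|^2 .
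$$
Differentiate twice, using $\varphi=\rho'^2$ and $\varphi=\rho'$. The Cauchy–Schwarz inequality and the bound $\mathbb E\|D_G^{-1}x\|^4\le C(A)p_G^2/n^2$ give (V). ∎

### 3.2 Sharpness and the role of the score covariance

In this section $G=0$ and $N=p$, and we drop the index $G$. Let $x,x'\sim\mathcal N(0,I_p)$ and $\varepsilon\sim\mathcal N(0,2/\pi)$ be independent. Consider the contrasts
$$
\ell_1=-|\varepsilon-x^\top\theta|,\qquad\ell_2=x^\top\theta-\tfrac12\|\theta\|^2-\|\theta\|^4,\qquad\ell_3=x'^\top\theta-2(x^\top\theta-|\varepsilon|)_+ .
$$
In all three cases $\theta^*=0$, $D^2=nI$ and $\xi\sim\mathcal N(0,I_p)$.

The median regression contrast $\ell_1$ satisfies (E), (L) and (V) by Proposition 3.1. So does $\ell_2$, for which $\mathsf d\equiv p$. The contrast $\ell_3$ has the same expectation as $\ell_1$ up to a constant, and it satisfies (E) and (L).

**Theorem 3.2.** Fix $\delta>0$, and let $p\to\infty$ with $p\le n^{1-\delta}$. There is $c_1>0$ such that the following hold.

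1. For $\ell_1$,
$$
\limsup_n\ \sup_t\ \mathbb P\big(|T-\|\xi\|^2-t|\le c_1(p^3/n)^{1/4}/\log n\big)\le2/3 .
$$
2. For $\ell_2$, $\ \mathbb P(\|\xi\|^2-T\ge c_1p^2/n)\to1$.
3. For $\ell_3$ and $p\ge n^{1/3+\delta}$, $\ \mathbb P\big(T-\|\xi\|^2\ge c_1(p^3/n)^{1/2}\big)\to1$.

Parts 1 and 2 show that both terms in (2.5) are needed. Since $\|\xi\|^2$ is exactly $\chi_p^2$, part 2 also shows that the exponent $2/3$ in Corollary 2.4 cannot be increased.

Part 3 shows that (V) cannot be dropped. The contrasts $\ell_1$ and $\ell_3$ have the same expected log-likelihood ratio and the same law of the score at $\theta^*$. Yet the $\chi^2$ approximation holds almost up to $n^{2/3}$ for $\ell_1$, and fails for $\ell_3$ when $p\gg n^{1/2}$.

*Proof.* 1. Put $z_i=\operatorname{sign}(\varepsilon_i)x_i/\sqrt n$ and $m_i=|\varepsilon_i|$. These variables are independent, $\xi=\sum_iz_i$, and
$$
F(u)=-\xi\cdot u+2\sum_i(z_i\cdot u-m_i)_+ .
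$$
Linear programming duality gives
$$
T/2=\min\Big\{\sum_i\alpha_im_i:\ \alpha\in[0,2]^n,\ \sum_i\alpha_iz_i=\xi\Big\}.
$$
On $\Omega$, an optimal $\alpha$ has $\alpha_i>0$ only if $m_i\le z_i\cdot\hat u$. Take $a_1,a_2$ from Lemma A.3 and put $a=2a_1$. With dominating probability,
$$
\sum_i\alpha_i(m_i-a)_+\le2\sum_k(a_2k^{-1/2}-a_1)_+\le4a_2^2/a_1\lesssim s\sqrt p=o(p).
$$
By Theorem 2.3, $T=p+o_P(p)$. Hence $\sum_i\alpha_i\min(m_i,a)\ge p/4$ with probability tending to one.

Now replace each $m_i$ by $m_i-\kappa\min(m_i,a)$, where $\kappa=c_2/\sqrt{na}$. This leaves $\xi$ and the feasible set unchanged. With probability tending to one, it lowers $T$ by at least $\kappa p/2$.

The ratio of the new density of $m_i$ to the old one is $1+O(\kappa)$ on $[0,a]$ and $1+O(\kappa a(1+m))$ at $m>a$. The $\chi^2$ divergence is thus $O(\kappa^2a)=O(c_2^2/n)$ per observation. For small $c_2$, the two samples are within $1/10$ in total variation.

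Suppose an interval shorter than $\kappa p/2$ contained $T-\|\xi\|^2$ with probability at least $2/3$. It would then contain both the original and the perturbed value with probability at least $7/30$, which is impossible for large $n$. Since $a$ is of order $(\log n)^2\sqrt{p/n}$, the length $\kappa p$ is of order $(p^3/n)^{1/4}/\log n$.

2. Maximizing along the direction of $\xi$ gives
$$
\|\xi\|^2-T=\min_{t\ge0}\{(t-\|\xi\|)^2+2t^4/n\}\ge\min\{\|\xi\|^2/4,\ \|\xi\|^4/(8n)\}.
$$
The claim follows because $\|\xi\|^2/p\to1$ in probability.

3. The component of $x$ orthogonal to $\theta$ is independent of the event $\{x^\top\theta>|\varepsilon|\}$. Hence, for $\|\theta\|\le1$ and some absolute $c_3>0$,
$$
\mathsf d(\theta)-\mathsf d(0)=4\operatorname{tr}\operatorname{Var}\big(x\mathbf 1\{x^\top\theta>|\varepsilon|\}\big)\ge4(p-1)\,\mathbb P(x^\top\theta>|\varepsilon|)\ge c_3p\|\theta\| .
$$
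By (2.2), $\|\tilde\theta\|=\sqrt{p/n}\,(1+o_P(1))$. So (2.4) gives $b\ge(c_3/2)(p^3/n)^{1/2}$ for large $n$. By (2.3), the fluctuations around $b$ are of smaller order. ∎

## Appendix A. Bounds for random convex functions

We keep the notation of Section 2.5. Let $f$ be a random convex function with subgradient $g$ that satisfies (2.6). Put $R(u,v)=f(u+v)-f(u)-g(u)\cdot v$. This is a nonnegative convex function of $v$. When $u$ and $u+v$ lie in the region of (2.6),
$$
|v|_K^2/(4n)\le\mathbb ER(u,v)\le|v|_K^2/n .\tag{A.1}
$$
Below, $w$ is an independent standard Gaussian vector and $\Phi$ is the normal distribution function.

**Lemma A.1.** Let $|u|_K\le6r$ and $|v|_K\le6r$.

(a) $\mathbb E|a\cdot(g(u+v)-g(u))|\le C|a|_K|v|_K/n$ and $\mathbb E\|g(u+v)-g(u)\|\le C\sqrt p\,|v|_K/n$.

(b) The $\psi_1$-norm of $\|g(u)\|$ is at most $C\sqrt{p/n}$. For large $C_2$, $\mathbb P(\|g(u)\|>\sigma_0)\le n^{-210}$.

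(c) If $t\sqrt p\le r$, then $\mathbb E\sup_{\|z\|\le t}R(u,z)\le Ct^2p/n$.

(d) The largest norm of a subgradient of $f$ on the ball $\{\|z\|\le2r\}$ has $\psi_1$-norm at most $Cn$.

*Proof.* (a) The vector $g(u+v)-g(u)$ is a subgradient of $R(u,\cdot)$ at $v$. Hence
$$
|b\cdot(g(u+v)-g(u))|\le R(u,v+b)+R(u,v-b).
$$
Take $b=a|v|_K/|a|_K$ and use (A.1).

The second claim of (a), and (b), follow from the directional bounds, because $\|z\|=\sqrt{\pi/2}\,\mathbb E_w|w\cdot z|$ and $\mathbb E|w|_K\le\sqrt p$.

(c) A convex function is at least its value at $z$ on some half-space containing $z$. If $\|z\|\le t$, this half-space contains $tw$ with probability at least $\Phi(-1)>0.15$. Also $\mathbb P(|w|_K>5\sqrt p)\le0.04$. Therefore
$$
\sup_{\|z\|\le t}R(u,z)\le10\,\mathbb E_w\big[R(u,tw);\,|w|_K\le5\sqrt p\big],
$$
and (A.1) applies.

(d) Let $M=\sup_{\|z\|\le3r}R(0,z)$. We have $\Phi(-3r)\ge e^{-9r^2}$, and Gaussian concentration gives $\mathbb P(|w|_K>6r)\le e^{-12r^2}$. The half-space argument now yields
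$$
e^M\le2e^{9r^2}\,\mathbb E_w\big[e^{R(0,w)};\,|w|_K\le6r\big].
$$
On this set, $R(0,w)\le(g(w)-g(0))\cdot w$ has $\psi_1$-norm at most $Cr/\sqrt n\le1$. Thus $\mathbb Ee^M\le4e^{9r^2}$, and $\|M\|_{\psi_1}\le Cr^2\le Cn$. Every subgradient on the ball of radius $2r$ has norm at most $\|g(0)\|+M/r$. ∎

The next lemma is the reason for smoothing. It dominates all nearby gradient increments by a single seminorm, and this seminorm is essentially an average of absolute values of linear forms.

**Lemma A.2.** For $u\in\mathcal B$ there are a seminorm $H(u;\cdot)$ and a number $\bar H(u)$, both functions of $f$ and $u$, with the following properties.

(i) For all $a$ and all $\|v\|,\|v'\|\le2\sigma$,
$$
|a\cdot(g^h(u+v)-g^h(u+v'))|\le H(u;a)\le\bar H(u)\|a\| .
$$

(ii) $\mathbb EH(u;a)\lesssim s\|a\|/n$ and $\mathbb E\bar H(u)\lesssim s\sqrt p/n$.

(iii) Fix $f$. If a random vector $y$ satisfies $\mathbb E|a\cdot y|\le\beta|a|_K$ for all $a$, then $\mathbb E_yH(u;y)\le\beta\bar H(u)$.

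*Proof.* Put
$$
\Gamma=(g(u+hw)-g(u))\mathbf 1\{|w|_K\le3\sqrt p\},\qquad J_v=\exp\{w\cdot v/h-\|v\|^2/(2h^2)\}.
$$
The event defining $\mu$ has probability at least $3/4$. A shift of the Gaussian variable therefore gives
$$
|a\cdot(g^h(u+v)-g(u))|\le\tfrac43\,\mathbb E_w\big[|a\cdot\Gamma|J_v\big].
$$
Since $\|v\|/h\le2/(C_4\sqrt\lambda)$, a large $C_4$ ensures $\mathbb E_w[J_v^2;J_v>2]\le n^{-10}$. Set $\epsilon=3n^{-5}(\mathbb E_w\|\Gamma\|^2)^{1/2}$ and
$$
H(u;a)=6\,\mathbb E_w|a\cdot\Gamma|+\epsilon\|a\|,\qquad\bar H(u)=6\,\mathbb E_w\|\Gamma\|+2\sqrt p\,\epsilon .
$$
Splitting at $J_v=2$ and using the Cauchy–Schwarz inequality gives (i). Lemma A.1(a) and (b) give (ii). Fubini's theorem and the bound $\mathbb E\|y\|\le2\beta\sqrt p$ give (iii). ∎

**Lemma A.3.** Put $a_1=C\lambda r/\sqrt n$, with $C$ large, and $a_2=2r\sigma_0$. With dominating probability, for all $u\in\mathcal B$ and $k\le n$, the $k$-th largest of the numbers $|g_i(0)\cdot u|$ is at most $a_1+a_2/\sqrt k$.

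*Proof.* For a set $I$ and a choice of signs, write $S_I=\sum_{i\in I}\pm g_i(0)$. Let $M_k$ be the maximum of $\|S_I\|$ over $|I|\le k$ and all signs. Averaging over the subsets of $I$ gives
$$
\|S_I\|^2\le\sum_{i\in I}\|g_i(0)\|^2+4\max_{J\subseteq I}S_J\cdot S_{I\setminus J}.
$$
Condition on $S_{I\setminus J}$. By (2.6), independence and the exponential Markov inequality,
$$
S_J\cdot S_{I\setminus J}\le Ck\lambda\|S_{I\setminus J}\|/\sqrt n
$$
except with probability $(5n)^{-k}n^{-210}$. There are at most $(5n)^k$ choices of $I$, $J$ and the signs.

So with dominating probability $M_k^2\le k\sigma_0^2+CM_kk\lambda/\sqrt n$ for all $k$. Hence $M_k\le\sqrt k\,\sigma_0+Ck\lambda/\sqrt n$. The $k$-th largest value is at most $2rM_k/k$. ∎

## Appendix B. A uniform lower bound for the curvature

The idea is that each additional observation at least doubles the probability of an almost flat configuration, up to a small change in the threshold. Flat configurations must therefore be exponentially rare. The use of exchangeability resembles the sampling lemma of Gärtner and Welzl (2001).

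**Theorem B.1.** Let $f_1,f_2,\dots$ be i.i.d. convex functions satisfying (2.6), and put $F_m=\sum_{i\le m}f_i+Q$. Let $t_0=C\lambda^2s$ with $C$ large enough. With dominating probability, every minimizer $\hat u$ of $F_n$ over $\mathcal B$ satisfies
$$
F_n(u)-F_n(\hat u)\ge c_0\|u-\hat u\|^2-t_0^2\qquad(u\in\mathcal B),
$$
where $c_0\in(0,1)$ is an absolute constant.

*Proof.* *Profiling.* Along $\mathcal Y$, the function $F_m$ is strongly convex with modulus $1/2$. For $x\in\mathcal X$ define the convex function
$$
\phi_m(x)=\min_{y\in\mathcal Y,\ \|y\|\le r}F_m(x+y),
$$
and let $y_m(x)$ be the unique minimizer.

Fix $x_0,x_1$ in the $r$-ball of $\mathcal X$. Let $t=\|x_1-x_0\|$, and let $x_2$ be their midpoint. Put
$$
u_j=x_j+y_m(x_j),\qquad\bar u=(u_0+u_1)/2,\qquad v=(u_1-u_0)/2,
$$
$$
Z_m=\phi_m(x_0)+\phi_m(x_1)-2\phi_m(x_2),\qquad q_{i,m}=f_i(u_0)+f_i(u_1)-2f_i(\bar u)\ge0 .
$$
Then $Z_m=\sum_{i\le m}q_{i,m}+2Q(v)+2\{F_m(\bar u)-F_m(u_2)\}$. Hence
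$$
Z_m\ge\sum_{i\le m}q_{i,m}+\tfrac18\|y_m(x_1)-y_m(x_0)\|^2+\tfrac12\|\bar u-u_2\|^2 .\tag{B.1}
$$

*Adding one observation.* Let $m\ge n$ and $t\ge t_0$. Condition on $f_1,\dots,f_m$ and suppose that $Z_m\le t^2$. By (B.1), $\|u_j-u_2\|\le3t$.

Write $f,g,R$ for the objects belonging to observation $m+1$. Let $\mathcal G$ be the event that, for $j=0,1,2$,
$$
\|g(u_j)\|\le\sigma_0,\qquad f(u_j)-f(u_2)\le C\lambda t/\sqrt n .
$$
Since $f(u_j)-f(u_2)\le g(u_j)\cdot(u_j-u_2)$, this event has dominating conditional probability.

For $j=0,1$ we have $\phi_{m+1}(x_j)\le\phi_m(x_j)+f(u_j)$. Strong convexity gives $\phi_{m+1}(x_2)\ge\phi_m(x_2)+f(u_2)-\|g(u_2)\|^2$. Since $\sigma_0^2\le Ct/\sqrt n$, on $\mathcal G$
$$
Z_{m+1}\le Z_m+M,\qquad M=C\lambda t/\sqrt n .
$$

Strong convexity also shows that on $\mathcal G$ each $u_j$ moves by at most $2\sigma_0$ when the observation is added. Write $q_{m+1,m+1}$ as a second difference of $R(\bar u,\cdot)$ at the new points, and use $R(\bar u,\pm v+z)\ge2R(\bar u,\pm v/2)-R(\bar u,-z)$. On $\mathcal G$ this gives
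$$
q_{m+1,m+1}\ge2R(\bar u,v/2)+2R(\bar u,-v/2)-4\sup_{\|z\|\le2\sigma_0}R(\bar u,z).
$$
We have $|v|_K^2\ge t^2/8$. By (A.1) and Lemma A.1(c),
$$
\mathbb E[q_{m+1,m+1}\mathbf 1_{\mathcal G}\mid f_1,\dots,f_m]\ge\frac{t^2}{32n}-\frac{C\sigma_0^2p}n-Cn^{-80}\ge\frac{t^2}{64n}.
$$

*Exchangeability.* Let $z\ge0$ and $z+M\le t^2/128$. By (B.1) and the symmetry of $Z_{m+1}$ in the observations,
$$
\frac{t^2}{128}\,\mathbb P(Z_{m+1}\le z+M)\ge(m+1)\,\mathbb E[q_{m+1,m+1};Z_{m+1}\le z+M]\ge\frac{t^2}{64}\,\mathbb P(Z_m\le z).
$$
Thus $\mathbb P(Z_m\le z)\le\frac12\mathbb P(Z_{m+1}\le z+M)$. Start from $m=n$ and $z=t^2/256$, and iterate $\lfloor t^2/(256M)\rfloor$ times. The result is
$$
\mathbb P(Z_n\le t^2/256)\le2\exp\{-t\sqrt n/(C\lambda)\}.\tag{B.2}
$$

*Uniformity.* The $r$-ball of $\mathcal X$ has an $n^{-5}$-net with at most $e^{Cp\lambda}$ points. If the constant in $t_0$ is large, (B.2) allows a union bound over all pairs of net points at distance at least $t_0$.

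By Lemma A.1(d), with dominating probability $F_n$ is $Cn^3$-Lipschitz on $\mathcal B$, and so $\phi_n$ is $Cn^3$-Lipschitz on the $r$-ball. For close pairs we use $Z_n\ge0$. Hence, with dominating probability, for all $x_0,x_1$ in the ball,
$$
Z_n(x_0,x_1)\ge\|x_1-x_0\|^2/1024-t_0^2 .\tag{B.3}
$$

Finally, write $u=x+y$ and $\hat u=\hat x+y_n(\hat x)$. Since $\hat x$ minimizes $\phi_n$ over the ball, $\phi_n(x)-\phi_n(\hat x)\ge Z_n(x,\hat x)$. Therefore
$$
F_n(u)-F_n(\hat u)\ge\|y-y_n(x)\|^2/4+Z_n(x,\hat x).
$$
By (B.1), $Z_n(x,\hat x)\ge\|y_n(x)-y_n(\hat x)\|^2/8$. Averaging this bound with (B.3) and using the triangle inequality proves the theorem. ∎

## References

- Adamczak, R., Litvak, A., Pajor, A. and Tomczak-Jaegermann, N. (2010). Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.* 23.
- Boucheron, S. and Massart, P. (2011). A high-dimensional Wilks phenomenon. *Probab. Theory Related Fields* 150.
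- Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *J. Mach. Learn. Res.* 2.
- Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.
- Devroye, L. and Wagner, T. (1979). Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Trans. Inform. Theory* 25.
- Duchi, J., Bartlett, P. and Wainwright, M. (2012). Randomized smoothing for stochastic optimization. *SIAM J. Optim.* 22.
- El Karoui, N. (2013). Asymptotic behavior of unregularized and ridge-regularized high-dimensional robust regression estimators: rigorous results. arXiv:1311.2445.
- Gärtner, B. and Welzl, E. (2001). A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.* 25.
- Hardt, M., Recht, B. and Singer, Y. (2016). Train faster, generalize better: stability of stochastic gradient descent. *ICML*.
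- He, X., Pan, X., Tan, K. M. and Zhou, W.-X. (2023). Smoothed quantile regression with large-scale inference. *J. Econometrics* 232. arXiv:2012.05187.
- He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions. *J. Multivariate Anal.* 73.
- Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.
- Naumov, A., Samsonov, S., Spokoiny, V. and Ulyanov, V. (2026). Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722.
- Niemiro, W. (1992). Asymptotics for M-estimators defined by convex minimization. *Ann. Statist.* 20.
- Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* 16.
- Spokoiny, V. (2012). Parametric estimation. Finite sample theory. *Ann. Statist.* 40.
- Spokoiny, V. (2017). Penalized maximum likelihood estimation and effective dimension. *Ann. Inst. Henri Poincaré Probab. Stat.* 53. arXiv:1205.0498.
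- Spokoiny, V. (2024). Finite sample expansions and risk bounds in high-dimensional SLS models. arXiv:2404.14227.
- Spokoiny, V. and Zhilova, M. (2015). Bootstrap confidence sets under model misspecification. *Ann. Statist.* 43. arXiv:1410.0347.
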